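# The Past of a Causal Time Series Graph Cannot Be Compressed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how small a finite causal graph can be if it has to stand in for the unbounded past of a time series graph with latent confounders. Let $w$ be the number of variables per time step, $L$ the largest lag, and $N=Lw$. Jahn, Karnik and Schulman showed that, in a periodic graph, $2^{O(N\log N)}$ past variables decide the identifiability of all recent effects. We prove unconditional lower bounds that apply to every finite substitute, whether or not it is a segment of the graph. Some periodic graphs admit no substitute with fewer than $2^{\Omega(\sqrt N/\log N)}$ vertices, even after unlimited preprocessing. If the substitute is assembled from copies of the given edges by a fixed rule, as a segment is, the bound rises to $2^{\Omega(w/\log w)}$ for $L=1$. This matches the known construction up to logarithmic factors in the exponent. Without periodicity, we determine the optimal size up to a polynomial factor: it is $5^N$.

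## 1. Introduction

For many systems that cannot be experimented on, a time series is the only available data. A causal model for such data is a graph with one layer of variables per time step. Directed edges record direct effects and bidirected edges record latent confounders. Before estimating an effect, one needs to know whether the observed distribution determines it. In a finite graph, the Causal ID algorithm answers this in polynomial time (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). But a time series graph grows with the age of the system, and confounding far in the past can obstruct an effect between two present-day variables.

One would therefore like to exchange the past for something small. For conditional independence this is possible: Gerhardus et al. (2023) compute a marginal graph on any finite window, with the same m-separations and no extra vertices. That graph treats the observed past as latent, so it can miss identifiable effects. For static graphs, Tikka et al. (2023) give conditions under which merging a cluster of vertices preserves identifiability.

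The closest work is that of Jahn, Karnik and Schulman (2025). For periodic graphs of width $w$ and latency $L$, they show that it suffices to keep $C=L\,2^{Lw}(Lw+1)^{2Lw+2}$ layers of the past. The same constant bounds the relevant distance between treatment and outcome. Their lower bound on it is linear in $w$, and they suspect that this is nearer to the truth.

Even the exact value of $C$ would not tell us how far their reduction can be improved, because a long segment might be equivalent to a small graph of another shape. Call any finite graph a *surrogate* if it gives the right identifiability verdict for all effects among the recent variables. Two questions arise.

1. Does every periodic graph have a surrogate of polynomial size? It could be expensive to find, since it would be computed once and reused for all queries.
2. How large must a surrogate be when the causal structure changes over time? Here no bounded segment suffices.

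We answer both questions. In part 2 below, a surrogate is *uniform* if one fixed rule assembles it from copies of the edges of the given periodic graph.

**Theorem 1.** *There are constants $c>0$ and $w_0$ such that the following holds for all $w\ge w_0$ and $L\ge1$, where $N=Lw$.*

1. *There is a periodic graph of width $w$ and latency $L$ such that, for all large $T$, every surrogate for the layers $T-L+1,\dots,T$ has at least $2^{c\sqrt N/\log N}$ vertices.*
2. *Every uniform surrogate for width $w$ and latency $L$ has at least $2^{cw\sqrt L/\log N}$ vertices.*
3. *In every time series graph of width $w$ and latency $L$, periodic or not, the past can be replaced by $O(N^4\,5^N)$ vertices and edges. For some such graphs, every surrogate has at least $c\,5^N/N^2$ edges.*

Section 2 gives the definitions and Section 3 states stronger versions. All three lower bounds use a single treatment variable. Segments are a special case, so $C$ is not polynomial. For $L=1$, part 2 places the best uniform surrogate between $2^{\Omega(w/\log w)}$ and the $2^{O(w\log w)}$ of Jahn et al.

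Parts 1 and 2 rest on a mismatch. In a finite graph, unidentifiability is computed by a small monotone circuit, whereas the past of a periodic graph can compute any monotone function that is computable in linear space. Encoding space-bounded computation in periodic structures goes back to Orlin (1981), and we remove negations as Goldschlager (1977) does. The circuit lower bound that we use is due in substance to Cavalar, Kumar and Rossman (2020). Part 3 is a causal counterpart of mimicking networks for cuts (Hagerup et al., 1998; Krauthgamer and Rika, 2013).

## 2. Preliminaries

All graphs are acyclic directed mixed graphs (ADMGs), and logarithms are binary. We identify a set with its indicator vector.

**Definition 2 (time series graph).** A time series graph $\mathcal G$ of *width* $w$ and *latency* $L$ has vertices $X_{i,t}$, in *row* $i\in\{0,\dots,w-1\}$ and *layer* $t\ge0$. No directed edge points to an earlier layer, and adjacent vertices are at most $L$ layers apart. The graph is *periodic* if its edges are invariant under time shifts. An edge together with all its shifts is an *edge type*. The subgraph induced by layers $t,\dots,T$ is $\mathcal G[t,T]$.

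We often name a row by a letter $v$ and write $v_t$ for its vertex in layer $t$. A *query* is a pair of disjoint vertex sets $\mathbf X,\mathbf Y$, standing for the effect $P(\mathbf Y\mid\operatorname{do}\mathbf X)$. For a given query, $\mathbf D$ denotes the set of vertices that have a directed path to $\mathbf Y$ avoiding $\mathbf X$. In particular $\mathbf Y\subseteq\mathbf D$. A set is *C-connected* if any two of its vertices are joined by a bidirected path inside it.

**Definition 3 (hedge).** A hedge for a query in a finite ADMG is a pair of vertex sets $\mathbf S\subseteq\mathbf F$ such that

- (H1) $\mathbf S\subseteq\mathbf D$ and $\mathbf F\cap\mathbf X\ne\emptyset$;
- (H2) $\mathbf S$ and $\mathbf F$ are C-connected;
- (H3) every vertex of $\mathbf F\setminus\mathbf S$ has a child in $\mathbf F$.

**Lemma 4 (Shpitser and Pearl, 2006; see also Shpitser, 2023).** *A query in a finite ADMG is unidentifiable if and only if it has a hedge.*

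Hedges are usually defined as two nested C-forests with common roots. The vertex sets of such forests satisfy Definition 3. Conversely, we obtain the forests by keeping no outgoing edge at the vertices of $\mathbf S$ and one at each other vertex of $\mathbf F$. Two consequences of the definition will be used often: a childless vertex of $\mathbf F$ lies in $\mathbf S$ and hence in $\mathbf Y$, and a vertex without bidirected edges does not lie in $\mathbf F$.

**Definition 5 (surrogate).** A surrogate for the layers $t,\dots,T$ of $\mathcal G$ is a finite ADMG $\mathcal H$ containing the vertices of these layers, such that a query among them is identifiable in $\mathcal H$ exactly when it is identifiable in $\mathcal G[0,T]$. The other vertices and all the edges of $\mathcal H$ are arbitrary.

For the next definition, consider periodic graphs whose directed edges within a layer go from lower to higher rows. Let $U_{w,L}$ be the Boolean function of the edge types that equals 1 if $P(X_{w-1,T}\mid\operatorname{do}X_{w-2,T})$ is unidentifiable in $\mathcal G[0,T]$ for some $T$.

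**Definition 6 (uniform surrogate).** A uniform surrogate consists of a finite vertex set, one query, and a rule for each possible edge. The edge is present always, never, or exactly when a specified edge type is present in $\mathcal G$. For every $\mathcal G$, the result must be an ADMG in which the query is unidentifiable exactly when $U_{w,L}(\mathcal G)=1$.

By the theorem of Jahn et al., the segment $\mathcal G[0,C]$ is a uniform surrogate.

A *monotone circuit* consists of binary AND and OR gates and constants. We will need the following form of the spread lemma of Alweiss et al. (2021) and Rao (2020).

**Lemma 7 (Bell et al., 2021, Theorem 3).** *There is a constant $B\ge1$ with the following property. Let $k\ge1$, $0<\varepsilon\le1/2$ and $R\ge B\log(k/\varepsilon)$. Consider a family of at least $R^k$ sets of size $k$, in which each nonempty set $Z$ is contained in at most $R^{k-|Z|}$ members. Then a uniformly random subset of the ground set contains a member with probability at least $1-\varepsilon$.*

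The cited theorem assumes $k\ge2$. The case $k=1$ holds because $2^{-R}\le\varepsilon$.

## 3. Results

We first show that, for one fixed treatment, the dependence of identifiability on the choice of outcomes can be very complicated.

**Proposition 8.** *Let $(f_n)$ be a sequence of monotone Boolean functions on the subsets of $\{1,\dots,n\}$ that is computable in space $O(n)$. There is a constant $K$ such that, for all $w\ge K$ and $L\ge1$, there are $n\ge N/K$ and a periodic graph $\mathcal G$ of width $w$ and latency $L$ with the following property. For every large $T$, the last $L$ layers of $\mathcal G[0,T]$ contain vertices $X,Y,Z_1,\dots,Z_n$ such that, for all $A\subseteq\{1,\dots,n\}$,*
$$P(\mathbf Y_A\mid\operatorname{do}X)\text{ is unidentifiable}\iff f_n(A)=1,\qquad\text{where }\mathbf Y_A=\{Y\}\cup\{Z_i:i\in A\}.$$

One might hope to avoid the resulting lower bounds by tolerating errors on the safe side. Call $\mathcal H$ *sound* if each of these queries that is identifiable in $\mathcal H$ is also identifiable in $\mathcal G[0,T]$. The marginal graph of a window is an example. Small sound graphs can be wrong on almost all queries.

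**Proposition 9.** *For $w\ge w_0$, the functions in Proposition 8 can be chosen so that the following holds for a uniformly random set $A$.*

1. *In $\mathcal G[0,T]$, the effect $P(\mathbf Y_A\mid\operatorname{do}X)$ is identifiable with probability at least $1-2^{-c\sqrt N}$.*
2. *In any sound graph with $m$ vertices, it is identifiable with probability at most $m^5\,2^{-c\sqrt N/\log N}$.*

This gives part 1 of Theorem 1. Other choices of $f_n$ give further information.

**Corollary 10.** *If $f_n$ requires $s$ monotone gates, then every surrogate for the last $L$ layers in Proposition 8 has $\Omega(s^{1/5})$ vertices. In particular:*

1. *There are periodic graphs in which the queries $P(\mathbf Y_A\mid\operatorname{do}X)$ are decided by a polynomial-time matching algorithm, but any graph that answers them correctly has $2^{N^{1/6-o(1)}}$ vertices.*
2. *If some language in linear space requires Boolean circuits of size $2^{\Omega(n)}$, then the bound in part 1 of Theorem 1 improves to $2^{\Omega(N)}$.*

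By the first item, large surrogates can be necessary even for computationally easy queries. The next statement treats the edges, rather than the outcomes, as the input. It implies part 2 of Theorem 1 and also applies to monotone procedures that build no graph.

**Proposition 11.** *For $w\ge w_0$, every monotone circuit for $U_{w,L}$ has $2^{\Omega(w\sqrt L/\log N)}$ gates.*

Finally, part 3 of Theorem 1 is the combination of two statements.

**Proposition 12.** *For every time series graph $\mathcal G$ and all $t\le T$, adding $O(N^4\,5^N)$ vertices and edges to $\mathcal G[t,T]$ yields a surrogate for the layers $t,\dots,T$.*

**Proposition 13.** *For all $w,L$ with $N\ge11$, there are $2^M$ finite time series graphs, with $M=\Omega(5^N/N)$, that agree on a final segment of at most $N^2$ vertices, such that any two disagree on some query in that segment. For one of them, every surrogate for the segment has $\Omega(5^N/N^2)$ edges.*

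So any summary of a time-varying past, graphical or not, takes $\Omega(5^N/N)$ bits in the worst case.

## 4. Proofs

### 4.1. Turning hedges into monotone circuits

The first lemma observes that the computation of hedge hulls (Akbari et al., 2022) needs no negations.

**Lemma 14.** *Fix $m$ vertices and a subset $\mathbf X$. There is a monotone circuit with $O(m^5)$ gates that receives $\mathbf Y$ and the edges of an ADMG on these vertices, and outputs 1 exactly when $P(\mathbf Y\mid\operatorname{do}\mathbf X)$ is unidentifiable.*

*Proof.* The vertices that reach a given set by paths inside another given set can be computed monotonically, in $m$ rounds of $O(m^2)$ gates. We use this $O(m^2)$ times.

First compute $\mathbf D$. For each vertex $v$, compute the set $\mathbf S_v$ of vertices joined to $v$ by bidirected paths inside $\mathbf D$. It is empty if $v\notin\mathbf D$. Let $\mathbf F_v^0$ consist of all vertices. Let $\mathbf F_v^{r+1}$ consist of those that reach $\mathbf S_v$ inside $\mathbf F_v^r$ both by a directed path and by a bidirected path. Output 1 if some $\mathbf F_v^m$ meets $\mathbf X$.

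The sets $\mathbf F_v^r$ decrease, contain $\mathbf S_v$, and are stable after $m$ rounds. So $(\mathbf S_v,\mathbf F_v^m)$ is a hedge whenever $\mathbf F_v^m$ meets $\mathbf X$. Conversely, let $(\mathbf S,\mathbf F)$ be a hedge. By (H3) and acyclicity there is some $v\in\mathbf S$. Then $\mathbf S\subseteq\mathbf S_v$, and by induction $\mathbf F\cup\mathbf S_v\subseteq\mathbf F_v^r$ for all $r$. ∎

Our hard function is that of Andreev (1985). For a prime $q$, put $d=\lfloor q/(K_0\lceil\log q\rceil)\rfloor$, where $K_0=\lceil36B\rceil$. For $A\subseteq\mathbb F_q^2$, let $\mathrm{POLY}_q(A)=1$ if $A$ contains the graph of a polynomial of degree less than $2d$. The next lemma is the argument of Cavalar, Kumar and Rossman (2020), based on Razborov's (1985) approximation method. We include it because we need a one-sided form.

**Lemma 15.** *Let $q$ be large. At most a fraction $2^{-q/2}$ of all sets $A$ satisfy $\mathrm{POLY}_q(A)=1$. A monotone circuit with at most $s$ gates, $s\ge1$, that accepts all these sets rejects at most a fraction $2s\,2^{-d}$ of all sets.*

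*Proof.* The first fraction is at most $q^{2d}2^{-q}\le2^{-q/2}$.

Let $\Gamma$ be the graph of a random polynomial of degree less than $2d$. It contains a given set of size $j\le2d$ with probability at most $q^{-j}$. Put $R=q/4$ and $\varepsilon=q^{-8d}$, so that $R\ge B\log(2d/\varepsilon)$. A family of sets *accepts* $A$ if $A$ contains one of its members. It is *thin* if it has at most $R^j$ members of each size $j\ge1$.

We assign to every gate a thin family of sets of size at most $d$. Inputs and constants are represented exactly. At an OR gate, start with the union of the two families. At an AND gate, start with all pairwise unions of their members.

Suppose there are more than $R^j$ members of some size $j\ge1$. Choose an inclusion-maximal set $Z$ contained in more than $R^{j-|Z|}$ of them. Then $|Z|<j$, and these members, with $Z$ removed, satisfy the hypothesis of Lemma 7. Replace them by the single set $Z$. The fraction of newly accepted inputs is at most $\varepsilon$. Each replacement shrinks the family, so it becomes thin after at most $(q^2+1)^{2d}\le q^{6d}$ steps. In total, a fraction of at most $2^{-d}$ is newly accepted.

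Now delete the members of size greater than $d$. This changes the verdict on $\Gamma$ with probability at most $\sum_{j>d}4^{-j}\le2^{-d}$.

If the family at the output contains $\emptyset$, it accepts everything, so the circuit rejects at most a fraction $s2^{-d}$. Otherwise the family accepts $\Gamma$ with probability at most $\sum_{j\ge1}4^{-j}=1/3$. The circuit always accepts $\Gamma$, so $s2^{-d}\ge2/3$ and the claimed bound is trivial. ∎

### 4.2. Running machines backward in time to show Propositions 8, 9 and 11

A vertex of $\mathbf F\setminus\mathbf S$ needs both a child and a bidirected neighbor in $\mathbf F$. Giving it several children produces an OR. Giving it one child and one bidirected neighbor produces an AND. We use these gates to run a computation whose clock $\tau=T-t$ moves into the past.

**Definition 16 (network).** A network of latency $L$ is a finite set of nodes with Boolean values $v(\tau)$, all zero for $\tau<0$. There are four kinds of nodes.

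- The *pulse* $p$ has $p(\tau)=1$ exactly for $\tau=0$.
- An *input* $r_i$ has $r_i(\tau)=1$ exactly if $(\tau,i)\in A$. Here $A$ is a given set of pairs $(\ell,i)$ with $0\le\ell<L$.
- An *OR node* is the disjunction of any number of *terms* $u(\tau-\ell)$ with $0\le\ell\le L$.
- An *AND node* has value $u(\tau)\wedge u'(\tau)$.

Dependencies without delay must be acyclic. One node $o$ is the output.

By inserting OR nodes with a single term, we may assume that $o$ and the second operand $u'$ of every AND node are OR nodes.

**Lemma 17.** *For a network with $m$ nodes there is a periodic graph of width $O(m)$ and latency $L$, with distinguished rows $x,y,z_i$, such that the following holds for $T\ge L-1$. With $\mathbf Y_A=\{y_T\}\cup\{z_{i,T-\ell}:(\ell,i)\in A\}$, the effect $P(\mathbf Y_A\mid\operatorname{do}x_T)$ is unidentifiable in $\mathcal G[0,T]$ if and only if $o(\tau)=1$ for some $\tau\le T$. Deleting a term of an OR node deletes exactly one edge type.*

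*Proof.* Take rows $h,x,y$, a row $z_i$ for each input, and a row for each node. The edges are as follows, for all $t$.

| Part | Directed edges | Bidirected edges |
|---|---|---|
| two chains | $h_t\to h_{t+1}$, $x_t\to x_{t+1}$ | $h_t\leftrightarrow h_{t+1}$, $x_t\leftrightarrow x_{t+1}$ |
| query | $h_t\to x_t\to y_t$ | $h_t\leftrightarrow y_t$, and $z_{i,t}\leftrightarrow y_{t+\ell}$ for $0\le\ell<L$ |
| pulse | $p_t\to h_t$ | $p_t\leftrightarrow y_t$ |
| input | $r_{i,t}\to h_t$ | $r_{i,t}\leftrightarrow z_{i,t}$ |
| OR node $v$ | $v_t\to u_{t+\ell}$ for each term $u(\tau-\ell)$ | $v_t\leftrightarrow h_t$ |
| AND node $v=u\wedge u'$ | $v_t\to u_t$ | $v_t\leftrightarrow u'_t$ |
| output | none added | $o_t\leftrightarrow x_t$ |

This graph is acyclic. The rows $z_i$ have no parents and the only parent of $y_T$ is $x_T$, so $\mathbf D=\mathbf Y_A$.

Suppose $o(\tau)=1$ for some $\tau\le T$. Let $\mathbf S=\mathbf Y_A$, which is C-connected through $y_T$. Let $\mathbf F$ consist of $\mathbf S$, the rows $h$ and $x$, and all node vertices $v_t$ with $v(T-t)=1$. The table shows that (H3) holds. For (H2), the row $h$ is attached to $y_T$ and the OR vertices are attached to $h$. Each AND vertex of $\mathbf F$ is attached to an OR vertex of $\mathbf F$. The pulse and input vertices of $\mathbf F$ are attached to $\mathbf S$. Finally, the row $x$ is attached to $o_{T-\tau}$. So $(\mathbf S,\mathbf F)$ is a hedge.

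Conversely, let $(\mathbf S,\mathbf F)$ be a hedge. We show that $v_t\in\mathbf F$ implies $v(T-t)=1$ for every node $v$, by induction in the order of evaluation. No node vertex lies in $\mathbf S$.

- A pulse or input vertex in $\mathbf F$ has only one bidirected neighbor, which must lie in $\mathbf F$. That neighbor is childless, so it lies in $\mathbf Y_A$. Hence the value is 1.
- An OR vertex in $\mathbf F$ has a child in $\mathbf F$, so one of its terms is 1.
- An AND vertex in $\mathbf F$ has the single child $u_t$ and the single bidirected neighbor $u'_t$. Both lie in $\mathbf F$, so both operands are 1.

Now $\mathbf F$ contains $x_T$ and its only child $y_T$. A bidirected path between them must leave the row $x$ through some $o_t$. Hence $o(T-t)=1$. ∎

Next we fit a machine with $\Omega(Lw)$ tape cells into a network with $O(w)$ nodes, by storing the tape in the delays. Put $\Lambda=\max(1,L-1)$ and let $b\ge1$. The tape has cells $(\ell,i)$ with $0\le\ell<\Lambda$ and $0\le i<b$, in lexicographic order. The cells with first coordinate $\ell$ form *block* $\ell$.

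A *scanner* is a deterministic one-tape Turing machine with special states *open*, *probe* and *close*. It starts on the first cell. The tape is initially blank, apart from marks at both ends and at the end of block 0. The head never leaves the tape. The machine can place flags, but only on cells of block 0. It repeatedly enters *open*, then *probe* any number of times, and then *close*, computing freely in between. Eventually it idles forever.

Each probe names a variable, in one of two modes:

- In *outcome mode*, the variable is the head position $(\ell,i)$.
- In *edge mode*, exactly one cell $(0,j)$ is flagged at that moment, and the variable is $(j,\ell,i)$.

The variables named between an *open* and the following *close* form a *listed set*.

**Lemma 18.** *Fix a scanner. For all $b$ and $L$, there is a network of latency $L$ with $O(b)$ nodes whose output is 1 at some time if and only if $A$ contains a listed set. In outcome mode, $A$ is supplied through the inputs. In edge mode there are no inputs, and each variable corresponds to one term of an OR node, which is present exactly if the variable lies in $A$.*

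*Proof.* At first we allow negations of nodes that do not depend on $A$. Encode each cell, together with the state if the head is there, by a constant number of bits. A blank cell without the head is encoded by zeros. We use $O(b)$ nodes whose joint value $\kappa(\tau)$ at time $\tau=k\Lambda+\ell$ is block $\ell$ after $k$ steps.

For $\Lambda\ge2$, apply the local update rule of the machine to $\kappa(\tau-\Lambda)$. As outer neighbors use the last cell of $\kappa(\tau-\Lambda-1)$ and the first cell of $\kappa(\tau-\Lambda+1)$. This takes $O(b)$ gates, and all three delays lie between $1$ and $L$. At an end of the tape, the neighbor used is the opposite end. This is harmless: a neighbor matters only if the head moves over from it, and the head never leaves the tape. For $\Lambda=1$, use $\kappa(\tau-1)$ alone.

For $\tau<\Lambda$ the rule returns zeros. The 1-bits of the initial configuration lie in blocks $0$ and $\Lambda-1$, and we supply them by additional terms $p(\tau)$ and $p(\tau-\Lambda+1)$.

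Another $O(b)$ gates compute the following signals from $\kappa(\tau)$. The signals $\mathrm{open}$ and $\mathrm{close}$ say that the head is in the current block, in that state. The signal $\mathrm{probe}_i$ says that the head is on cell $i$ of the block, in state *probe*. The signal $\mathrm{flag}_j$ says that cell $j$ of the block is flagged. In the two modes we define, respectively,
$$a_i(\tau)=r_i(\tau)\vee a_i(\tau-\Lambda)\qquad\text{and}\qquad a_i(\tau)=\bigvee_{j,\ell\,:\,(j,\ell,i)\in A}\mathrm{flag}_j(\tau-\ell).$$
Flags appear only at times divisible by $\Lambda$. So in both modes, whenever $\mathrm{probe}_i(\tau)=1$, the value $a_i(\tau)$ tells whether the named variable lies in $A$. Finally, set
$$\mathrm{ok}=\neg\bigvee_i\mathrm{probe}_i\ \vee\ \bigvee_i(\mathrm{probe}_i\wedge a_i),\qquad g(\tau)=\mathrm{open}(\tau)\vee\big(g(\tau-1)\wedge\mathrm{ok}(\tau)\big),$$
and $o=g\wedge\mathrm{close}$. The output is 1 exactly when a listed set contained in $A$ is closed.

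It remains to remove the negations. Write the part that does not depend on $A$ using binary gates and pure delays. Give each of its nodes $v$ a partner $\bar v$, equal to $\neg v$ for $\tau\ge0$. Gates are handled by De Morgan's laws. For the pulse, and for a delay $v(\tau)=u(\tau-\ell)$, use
$$\bar p(\tau)=p(\tau-1)\vee\bar p(\tau-1),\qquad\bar v(\tau)=\bar u(\tau-\ell)\vee\bigvee_{0\le j<\ell}p(\tau-j).$$
The number of nodes remains $O(b)$. ∎

*Proof of Proposition 8.* Let $n=b\Lambda$. A scanner in outcome mode runs through all subsets $A'$ of the cells, evaluates $f_n(A')$, and lists $A'$ if the value is 1. With a large enough alphabet, this fits on the tape. By monotonicity, $A$ contains a listed set exactly when $f_n(A)=1$.

Lemmas 17 and 18 give a graph of width at most $K'b$, for a constant $K'$. There are finitely many sets $A$, so the required equivalence holds for all large $T$. Take $b=\lfloor w/K'\rfloor$ and add isolated rows to reach width $w$. Then $n\ge N/(4K')$. ∎

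*Proof of Proposition 9.* Let $f_n$ be $\mathrm{POLY}_q$ on the first $q^2$ variables, where $q$ is the largest prime with $q\le\sqrt n$. This is computable in linear space, and $q=\Theta(\sqrt N)$. Part 1 is the first claim of Lemma 15.

For part 2, fix the edges of the sound graph in the circuit of Lemma 14, and feed it $\mathbf Y_A$. Fix also the variables beyond the first $q^2$, in any way. By soundness, the resulting circuit accepts all sets with $\mathrm{POLY}_q=1$. By Lemma 15, it rejects a fraction of at most $O(m^5)2^{-d}$, and $d=\Omega(\sqrt N/\log N)$. ∎

*Proof of Corollary 10.* The main claim is immediate from Lemma 14. For item 1, let $f_n$ test for a perfect matching in a bipartite graph with $k=\lfloor\sqrt n\rfloor$ vertices per side. This requires $2^{k^{1/3-o(1)}}$ monotone gates (Cavalar et al., 2025, Theorem 1). For item 2, put $k=\lfloor n/2\rfloor$. Let $f_n(A)=1$ if $A\supseteq\{2i-u_i:1\le i\le k\}$ for some word $u\in\{0,1\}^k$ of the language. A circuit for $f_n$, together with $k$ negations, decides the language on words of length $k$. ∎

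*Proof of Proposition 11.* In edge mode there are $b^2\Lambda$ variables. The scanner measures $b$ and $b\Lambda$, finds the largest prime $q\le b\sqrt\Lambda$, and identifies $\mathbb F_q^2$ with the first $q^2$ variables. It then lists the graphs of all polynomials of degree less than $2d$, one point at a time. Storing the current polynomial takes at most $q\le b\Lambda$ bits, so the computation fits on the tape.

Apply Lemmas 17 and 18 with $b=\Theta(w)$ and add isolated rows. With all optional terms present, order the rows topologically, ending with $x,y$. Fixing all edge types other than these $q^2$ variables turns $U_{w,L}$ into $\mathrm{POLY}_q$, where $q=\Theta(w\sqrt L)$. Lemma 15 gives the bound. ∎

By Lemma 14, a uniform surrogate with $m$ vertices gives a monotone circuit for $U_{w,L}$ with $O(m^5)$ gates. This proves part 2 of Theorem 1.

### 4.3. Replacing the past to show Proposition 12

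Let $\mathbf W$ be the vertex set of $\mathcal G[t,T]$, and let $\mathbf B\subseteq\mathbf W$ consist of its vertices in layers before $t+L$. Then $|\mathbf B|\le N$. A *past* is a finite set $\mathbf U$ of further vertices, together with their edges, such that all their neighbors lie in $\mathbf U\cup\mathbf B$ and no directed edge goes from $\mathbf B$ to $\mathbf U$. The layers before $t$ form a past. We first isolate what a hedge can use of it.

For $A\subseteq\mathbf B$, let $\operatorname{an}(A)$ be the set of vertices of $\mathbf U$ that have a directed path whose first vertex outside $\mathbf U$ lies in $A$. A *bridge* is a bidirected path between distinct vertices of $\mathbf B$ whose interior is nonempty and lies in $\mathbf U$. The set $A$ *ties* $i,j\in A$ if some bridge between them has its interior in $\operatorname{an}(A)$.

A *profile* is a triple $\rho=(D,S,F)$ of subsets of $\mathbf B$ with $S\subseteq D\cap F$. Each vertex has five possible membership patterns, so there are $5^{|\mathbf B|}$ profiles. We order them by componentwise inclusion. A *$\rho$-piece* is a pair $S^*\subseteq F^*\subseteq\mathbf U$ such that

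- (P1) $S^*\subseteq\operatorname{an}(D)$;
- (P2) each vertex of $S^*$ has a bidirected path to $S$ inside $S^*\cup S$, and each vertex of $F^*$ has one to $F$ inside $F^*\cup F$;
- (P3) each vertex of $F^*\setminus S^*$ has a child in $F^*\cup F$.

The profile $\rho$ *links* $i,j\in F$ if some bridge between them has its interior in $F^*$ for some $\rho$-piece. The definitions give three facts.

- (a) Unions of $\rho$-pieces are $\rho$-pieces, and a $\rho$-piece is a $\rho'$-piece for every $\rho'\ge\rho$.
- (b) $F^*\subseteq\operatorname{an}(D\cup F)$, as one sees by following children.
- (c) If a bridge has interior $I\subseteq\operatorname{an}(D)$ and an end in $S$, then $(I,I)$ is a $\rho$-piece.

**Lemma 19.** *Two pasts with the same ties and links give the same verdict on every query in $\mathbf W$.*

*Proof.* No directed path leaves $\mathbf W$. So $\mathbf D\cap\mathbf W$ does not depend on the past, and $\mathbf D\cap\mathbf U=\operatorname{an}(\mathbf D\cap\mathbf B)$.

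Let $(\mathbf S,\mathbf F)$ be a hedge with the first past, and let $\rho=(\mathbf D\cap\mathbf B,\mathbf S\cap\mathbf B,\mathbf F\cap\mathbf B)$. Following children from $\mathbf F\cap\mathbf X$ shows that $\mathbf S$ meets $\mathbf W$. Therefore $(\mathbf S\cap\mathbf U,\mathbf F\cap\mathbf U)$ is a $\rho$-piece. Exchange it for the largest $\rho$-piece $(S^*,F^*)$ of the second past. Properties (H1) and (H3) are preserved.

For (H2), a bridge inside $\mathbf S$ witnesses a tie of $\mathbf D\cap\mathbf B$. The second past has the same tie, and by (c) its bridge has interior in $S^*$. A bridge inside $\mathbf F$ witnesses a link of $\rho$, so it can be rerouted through $F^*$. Thus the vertices in $\mathbf W$ stay connected in both sets, and (P2) attaches the new vertices. ∎

*Proof of Proposition 12.* We build a small past with the same ties and links as the given one. For each $l\in\mathbf B$, add a *relay* $l'\to l$ without bidirected edges. A *string over $A$* is a new bidirected path with one vertex for each $l\in A$, whose only child is $l'$. Relays lie in no piece, so a string vertex that lies in $F^*$ must lie in $S^*$. We add two kinds of gadgets.

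- *Tie gadgets.* Whenever $A$ ties $i,j$, add a bridge between them whose interior is a string over $A$. Its *support* is $Q=A$.
- *Link gadgets.* Whenever $\rho=(D,S,F)$ links $i,j$, attach to each $k\in S$ a string over $D$, by one bidirected edge at an end of the string. Call the vertices of these strings and of $F$ *targets*. Add a bridge between $i$ and $j$ whose interior consists of three consecutive stretches. Each stretch has one vertex per target, with that target as its only child. The *support* is $Q=D\cup F$.

If $S=\emptyset$, then $S^*=\emptyset$ in every piece, so links do not depend on $D$. In this case we add the gadget only for $D=\emptyset$. There are $O(N^2 5^N)$ gadgets, each with $O(N^2)$ vertices and edges.

Every old tie is realized by its gadget. So is every old link: take the strings as $S^*$ and add the interior of the bridge to obtain $F^*$.

We show that nothing else is created. The only bridges are those of the gadgets. The interior of a gadget bridge lies in $\operatorname{an}(A')$ exactly when $Q\subseteq A'$, and the same holds for any single stretch. By (b), the support $Q$ ties $i,j$ in the old past. Hence every new tie is an old tie.

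Now suppose that $\rho'=(D',S',F')$ links $i,j$ through a gadget, using a piece $(S^*,F^*)$. There are two cases.

*Case 1: the gadget is a tie gadget, or its middle stretch meets $S^*$.* Then $S^*$ contains the whole string or, by (P2), a whole outer stretch. So $Q\subseteq D'$ by (P1), and one of $i,j$ lies in $S'$ by (P2). Thus $D'$ ties $i,j$ in the old past, and by (c) the profile $\rho'$ links them there.

*Case 2: the gadget is a link gadget for $\rho$ wh) middle stretch avoids $S^*$.* By (P3), all targets lie in $F^*\cup F'$. Hence $F\subseteq F'$, and all the strings lie in $S^*$. Then $S\subseteq S'$ by (P2), and $D\subseteq D'$ by (P1) or because $D=\emptyset$. So $\rho\le\rho'$, and by (a) the profile $\rho'$ links $i,j$ in the old past.

Lemma 19 completes the proof. ∎

### 4.4. Storing profiles to show Proposition 13

We now show that all five membership patterns matter. The past will store an arbitrary list of profiles, and the choice of outcomes will look one up.

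Put $n=N-10$. We build a graph of width $N$ and latency 1, with rows in the order
$$u,\ v,\ v',\ b_1,\dots,b_n,\ g,\ \mathsf d,\ \mathsf s,\ \mathsf f,\ h,\ x,\ y.$$
Directed edges inside a layer will respect this order, and all other edges will join consecutive vertices of one row. Cutting every layer into $L$ consecutive groups of $w$ vertices therefore gives a graph of width $w$ and latency $L$.

Number the last $n$ layers $1,\dots,n$. They form the final segment. A *chain* is a run of vertices in one row, with consecutive vertices joined by both a directed and a bidirected edge. The rows $h$ and $x$ are chains through all layers. The row $b_k$ is a chain from the earliest layer to layer $k$. Add
$$h_n\to x_n\to y_n,\qquad h_n\leftrightarrow y_n,\qquad y_1\leftrightarrow\dots\leftrightarrow y_n.$$
For each $k$, let $e_k$ be the last vertex of the chain $b_k$, and add
$$e_k\to h_k,\qquad e_k\to\mathsf d_k,\qquad g_k\to h_k,\qquad e_k\leftrightarrow\mathsf s_k\leftrightarrow y_k,\qquad e_k\leftrightarrow g_k\leftrightarrow\mathsf f_k\leftrightarrow y_k.$$

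Let $\Sigma$ be a set of profiles on $\{1,\dots,n\}$ whose second components are nonempty. For each $\sigma=(D',S',F')\in\Sigma$, reserve a separate run of consecutive past layers, filled as follows.

- For each $k\in F'$, one layer contains $u\to b_k$.
- For each $k\in S'$ there is a stretch of consecutive layers, one for each $l\in D'$, containing $u\to v\to v'\to b_l$. The $v$-vertices of the stretch form a bidirected path, and the first of them has a bidirected edge to $b_k$ in its layer.
- The $u$-vertices of the whole run form a bidirected path. Its first vertex has a bidirected edge to $h$ and its last vertex has one to $x$, each within its layer.

There are no other edges. For a profile $\rho=(D,S,F)$, define
$$\mathbf Y_\rho=\{y_1,\dots,y_n\}\cup\{\mathsf d_k:k\in D\}\cup\{\mathsf s_k:k\in S\}\cup\{\mathsf f_k:k\in F\}.$$

**Lemma 20.** *$P(\mathbf Y_\rho\mid\operatorname{do}x_n)$ is unidentifiable if and only if $\sigma\le\rho$ for some $\sigma\in\Sigma$.*

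*Proof.* The rows $g,h,x$ are disjoint from $\mathbf D$. The chain $b_l$, and any $v$-vertex that leads to it, lies in $\mathbf D$ exactly if $l\in D$.

Suppose $\sigma\le\rho$. Let $\mathbf S$ consist of $y_1,\dots,y_n$, the vertices $\mathsf f_k$ for $k\in F$, the vertices $\mathsf s_k$ and chains $b_k$ for $k\in S$, and the $v$-paths of $\sigma$. This is a C-connected subset of $\mathbf D$. To obtain $\mathbf F$, add the rows $h,x$, the vertices $g_k$ and chains $b_k$ for $k\in F$, and the $u$-path of $\sigma$. Every added vertex has a child in $\mathbf F$. The set $\mathbf F$ is C-connected, with the $u$-path joining the row $x$ to the row $h$. So we have a hedge.

Conversely, let $(\mathbf S,\mathbf F)$ be a hedge. Then $x_n\in\mathbf F$ and $y_n\in\mathbf S$. A bidirected path between them must traverse the whole $u$-path of some $\sigma=(D',S',F')$. That $u$-path is attached only to the rows $h,x$, which are disjoint from $\mathbf S$. So it avoids $\mathbf S$, and the children of its vertices all lie in $\mathbf F$.

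For $k\in F'$, the chain $b_k$ therefore meets $\mathbf F$. Any bidirected path from it to $y_n$ passes through $\mathsf f_k$ or $\mathsf s_k$. Both are childless, so one of them lies in $\mathbf Y_\rho$, and $k\in F\cup S=F$.

The $v$-paths of $\sigma$ lie in $\mathbf F$, and their children have no bidirected edges. So these paths lie in $\mathbf S\subseteq\mathbf D$. Since $S'\ne\emptyset$, this gives $D'\subseteq D$. For $k\in S'$, a path in $\mathbf S$ from the corresponding stretch to $y_n$ cannot use $g_k$. It must use $\mathsf s_k$, so $k\in S$. Hence $\sigma\le\rho$. ∎

*Proof of Proposition 13.* There are $5^n-4^n\ge5^{n-1}$ profiles with $S\ne\emptyset$. Among them, some $M\ge5^{n-1}/(3n)$ have the same value of $|D|+|S|+|F|$, and these are pairwise incomparable. Let $\Sigma$ range over the subsets of this class, using the same number of past layers in each case. For $\rho$ in the class, Lemma 20 says that the query is unidentifiable exactly when $\rho\in\Sigma$. So the $2^M$ graphs pairwise disagree.

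Suppose each has a surrogate with at most $e$ edges. After deleting isolated extra vertices, each surrogate has at most $N^2+2e$ vertices. Counting edge lists gives
$$\big(2(N^2+2e)^2+1\big)^e\ge2^M.$$
Either $e>5^N$, or the logarithm of the base is $O(N)$. In both cases $e=\Omega(5^N/N^2)$. ∎

## 5. Discussion

The optimal surrogate size is now known up to a polynomial factor for time-varying graphs. For uniform surrogates of latency 1, it is known up to logarithmic factors in the exponent. For unrestricted surrogates of periodic graphs, our unconditional bounds do not meet: the exponent lies between $\Omega(\sqrt N/\log N)$ and $O(N)$.

Closing this gap is a question about monotone circuits. Corollary 10 transfers any monotone lower bound for a function in linear space. For example, the recent $2^{\Omega(\sqrt n)}$ bound of Sheshadri (2026, Theorem 4), for a family in logspace-uniform $\mathrm{NC}^2$, removes the logarithm from part 1 of Theorem 1. Conversely, Lemma 17 with $L=1$ and $T=0$ turns a monotone circuit for $f_n$ with $s$ gates into a graph with $O(s+n)$ vertices that answers all the queries of Proposition 8. For these queries the two size measures are therefore polynomially related.

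Our upper bound replaces only the layers before a query. Jahn et al. also shorten the interval between treatment and outcome. Directed paths both enter and leave such an interval, so five membership patterns per vertex may no longer be enough. We do not know the optimal size of a replacement in that setting.

Finally, a surrogate preserves only the verdict on identifiability. The lower bounds apply all the more to graphs that must also produce an identifying formula, but the gadgets of Section 4.3 provide none. It would be useful to know whether a summary of the same size can carry this information.
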